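# Optimal Constants in the Finiteness Property of Convex Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong subadditive duality for conic mixed-integer programs rests on a finiteness property: if a convex set has a mixed-integer point in its interior, then a finite mixed-integer optimum implies a finite continuous optimum. We study how far apart the two optima can be. For a compact feasible set whose convex hull has such an interior point, we bound the distance from the largest feasible objective value to the continuous minimum, in units of the range of feasible values. With $n$ integer variables and at least one continuous variable, the best constant valid for all such sets and all their convex formulations is exactly $t_n$, where $t_0=1$ and $t_{k+1}=t_k(t_k+1)$. With $n\ge2$ integer variables and no continuous ones, it lies between $2t_{n-1}-1$ and $6(n+1)!\,t_{n-1}$, and is therefore $t_n^{1/2+o(1)}$.

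## 1 Introduction

The continuous relaxation is the simplest source of dual bounds for a mixed-integer program, and the existence of stronger duals often depends on it. Morán, Dey and Vielma [14] proved that the subadditive dual of a conic mixed-integer program is strong when some mixed-integer point is strictly feasible. Their proof relies on a *finiteness property* [14, Proposition 2]: if a convex set has a mixed-integer point in its interior, then every linear function bounded below on its mixed-integer points is bounded below on the whole set. The argument is by contradiction and gives no estimate. This leaves two questions:

1. How large can the gap between the two optimal values be, compared with the range of the objective over the feasible points?
2. Does the answer depend on the presence of continuous variables?

Strict feasibility of one formulation gives no bound of this kind. We show that there is a bound, depending only on the number of integer variables, when *every* formulation has an interior mixed-integer point. With continuous variables we find the best constant exactly. Without them the best constant drops to roughly its square root, and we determine it up to a factor $3(n+1)!$ on a doubly exponential scale.

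Kocuk and Morán extended the finiteness property to further convex sets [11] and studied the integrality gap for particular classes of convex sets [12]. Under a similar hypothesis on the integer hull, a doubly exponential bound on the number of Chvátal–Gomory rounds needed to reach its affine hull appears in [3].

The closest result we know is due to Averkov and Schymura [6, Theorem 4.5]. It concerns the pure integer case and certain integer points, called observers, outside the feasible set. Its constant is $n(2n+1)t_{2n}$, which we reduce to $6(n+1)!\,t_{n-1}$. Their proof uses a worst-case bound from [5] on the coefficient of asymmetry of a lattice polytope about a suitable interior lattice point. Such a bound is necessarily at least $t_n-1$, so improving it cannot give the square root.

Our examples are built on the simplices of [18] and their generalizations in [13] and [1]. The first step of our upper bounds uses the method of Hensley [9], as developed in [15], [2], [4] and [1].

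Section 2 gives the definitions and states the results, and Section 3 contains the constructions. The upper bounds need three ingredients: (i) an inequality for Sylvester numbers, (ii) an integer point that puts a definite weight on a prescribed real point, and (iii) a volume estimate by successive minima. These are collected in Section 4. The mixed-integer bound is proved in Section 5.1 and the pure integer bound in Section 5.2. Section 6 draws consequences for dual functions, conic programs and observers.

## 2 Notation, definitions and main results

Let $n=n_1+n_2$ with $n_1\ge1$, and let $\mathbb M=\mathbb Z^{n_1}\times\mathbb R^{n_2}$. We write $\pi$ for the projection onto the first $n_1$ coordinates, $e^i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. For a convex set $B\subseteq\mathbb R^n$ and $c\in\mathbb R^n$, put
$$z^*=\inf\{c^\top x: x\in B\cap\mathbb M\},\qquad z_R=\inf\{c^\top x:x\in B\}.$$
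The hypothesis of the finiteness property is
$$\operatorname{int}(B)\cap\mathbb M\ne\emptyset.\tag{$*$}$$

**Definition 1 (Formulation).** *A formulation of $S\subseteq\mathbb M$ is a convex set $B\subseteq\mathbb R^n$ with $B\cap\mathbb M=S$.*

If $S$ has a formulation, then $\operatorname{conv}(S)$ is the smallest one. Hence all formulations of $S$ satisfy $(*)$ if and only if
$$\operatorname{int}(\operatorname{conv}(S))\cap\mathbb M\neq\emptyset.\tag{$**$}$$

**Definition 2 (Gap ratio).** *Let $S\subseteq\mathbb M$ be a nonempty compact set that has a formulation. Its gap ratio $\rho(S)$ is the least $\rho\ge1$ such that*
$$\max_{x\in S}c^\top x-\inf_{x\in B}c^\top x\ \le\ \rho\Big(\max_{x\in S}c^\top x-\min_{x\in S}c^\top x\Big)$$
*for all $c\in\mathbb R^n$ and all formulations $B$ of $S$. If there is no such number, $\rho(S)=\infty$.*

Comparing support functions shows that these inequalities say
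$$B\subseteq H+(\rho-1)(H-H),\qquad H=\operatorname{conv}(S).\tag{1}$$
Thus $\rho(S)-1$ is the supremum of the relative distance, in the sense of [7], between $H$ and a formulation.

**Definition 3 (Sylvester numbers).** *For an integer $q\ge1$, let $t_0(q)=1$ and*
$$s_k(q)=q\,t_{k-1}(q)+1,\qquad t_k(q)=s_k(q)\,t_{k-1}(q)\qquad(k\ge1).$$
*We abbreviate $s_k=s_k(1)$ and $t_k=t_k(1)$.*

Since $q/s_k(q)=1/t_{k-1}(q)-1/t_k(q)$, we have
$$\prod_{i=1}^k s_i(q)=t_k(q),\qquad \sum_{i=1}^k\frac q{s_i(q)}=1-\frac1{t_k(q)}.\tag{2}$$
The numbers $t_1,t_2,\dots$ are $2,6,42,1806,\dots$. For $k\ge1$ they satisfy $t_k\ge2^{2^{k-1}}$ and $t_{k-1}<\sqrt{t_k}<t_{k-1}+1$.

**Theorem 1 (Pure integer sets).** *Let $n_2=0$ and $n\ge2$.*

1. *Every finite $S\subseteq\mathbb Z^n$ that has a formulation and satisfies $(**)$ has $\rho(S)\le6(n+1)!\,t_{n-1}$.*
2. *Some such set has $\rho(S)>2t_{n-1}-1$.*

**Theorem 2 (Mixed-integer sets).** *Let $n_2\ge1$, and let $S\subseteq\mathbb M$ be a nonempty compact set that has a formulation.*

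1. *If $\operatorname{conv}(\pi(S))$ has an interior integer point, in particular if $(**)$ holds, then $\rho(S)\le t_{n_1}$. Equality holds for some $S$ satisfying $(**)$.*
2. *If $\operatorname{conv}(\pi(S))$ has no interior integer point, then $\rho(S)=\infty$.*

### 2.1 Form of the hypothesis

Condition $(*)$ for a given formulation cannot replace $(**)$.

**Example 1.** *Let $n_1=n_2=1$ and $\kappa\ge2$. The triangle*
$$\{(x,y): y\le1,\ y\ge-\kappa x,\ y\ge-\kappa(1-x)\}$$
*is a formulation of $\{0,1\}\times[0,1]$ with $(0,\frac12)$ in its interior. The minimum of $y$ over the triangle is $-\kappa/2$.*

Under $(*)$ alone, a bound must therefore involve a further parameter. We use a denominator.

**Definition 4 (Frame).** *Let $q\ge1$ be an integer and $U\in\mathbb R$. A $(q,U)$-frame for $B$ and $c$ is a finite set $V\subseteq B$ such that $q\,\pi(v)\in\mathbb Z^{n_1}$ and $c^\top v\le U$ for all $v\in V$, and $\operatorname{conv}(\pi(V))$ has an interior integer point.*

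**Theorem 3 (Sharp finiteness property).** *Let $B\subseteq\mathbb R^n$ be convex and $c\in\mathbb R^n$. If there is a $(q,U)$-frame, then*
$$U-z_R\le t_{n_1}(q)\,(U-z^*).$$
*For all $n_1,n_2,q\ge1$ the constant is best possible, even for rational polytopes satisfying $(*)$.*

If $\hat x\in\operatorname{int}(B)\cap\mathbb M$, then the points $\hat x\pm e^i/q$ with $i\le n_1$ form a frame for large $q$ and $U$. So Theorem 3 contains the finiteness property of [14].

## 3 Lower bounds

For $k,q\ge1$ and $x\in\mathbb R^k$, let
$$\eta(x)=1-\sum_{i=1}^k\frac{q\,x_i}{s_i(q)},\qquad \Sigma=\{x\in\mathbb R^k_+:\eta(x)\ge0\}.$$
The simplex $\Sigma$ has vertices $0$ and $(s_i(q)/q)\,e^i$. By (2), $\eta(\mathbf 1)=1/t_k(q)$. If $x\ge\mathbf 1$ is integral and $x\ne\mathbf 1$, then $\eta(x)\le1/t_k(q)-q/s_k(q)\le0$. Hence
$$\text{every integer point }x\ne\mathbf 1\text{ of }\Sigma\text{ has }\eta(x)=0\text{ or a zero coordinate.}\tag{3}$$

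**Proposition 1.** *The constant of Theorem 3 cannot be decreased when $n_2\ge1$. Moreover, for $n_2\ge1$ some compact $S$ satisfying $(**)$ has $\rho(S)\ge t_{n_1}$.*

*Proof.* We may assume $n_2=1$, since further continuous variables can be confined to $[0,1]$. Let $k=n_1$ and $t=t_k(q)$. For an integer $\kappa\ge1$, minimize $-y$ over
$$B_\kappa=\{(x,y)\in\mathbb R^k\times\mathbb R:\ 0\le y\le\eta(x),\ \ y\le\kappa x_i\ \ (i=1,\dots,k)\}.\tag{4}$$
Every point of $B_\kappa$ has $x\in\Sigma$. By (3), the set of mixed-integer points is
$$S=\big((\Sigma\cap\mathbb Z^k)\times\{0\}\big)\cup\big(\{\mathbf 1\}\times[0,1/t]\big),$$
which does not depend on $\kappa$. Thus $z^*=-1/t$. The point $(\mathbf 1,1/(2t))$ satisfies all inequalities strictly, and the vertices of $\Sigma\times\{0\}$ form a $(q,0)$-frame.

The point $(\mathbf 1,\kappa)/(\kappa+1)$ lies in $B_\kappa$. With $U=0$ we obtain
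$$\frac{U-z_R}{U-z^*}\ge\frac{\kappa}{\kappa+1}\,t,\tag{5}$$
and the right-hand side tends to $t$ as $\kappa\to\infty$.

For $q=1$, the set $\operatorname{conv}(S)$ is the pyramid with base $\Sigma\times\{0\}$ and apex $(\mathbf 1,1/t)$, so $(**)$ holds. The maximum of $-y$ over $S$ is $0$, so (5) gives $\rho(S)\ge t$. □

**Proposition 2.** *Let $n_2=0$, $n\ge2$ and $N=t_{n-1}$. Some finite $S$ satisfying $(**)$ has*
$$\rho(S)\ge\frac{N(2N+1)}{N+1}=2N-1+\frac1{N+1}.$$

*Proof.* Take $k=n-1$ and $q=1$. For $(x,y)\in\mathbb R^{k}\times\mathbb R$, let $h(x,y)=y+\eta(x)$. For $\kappa\ge1$ and $N+1\le\theta<2N+1$, consider
$$B=\{(x,y):\ 0\le h(x,y)\le\theta\,\eta(x),\ \ h(x,y)\le\kappa\theta x_i\ \ (i=1,\dots,k)\}.$$
By (3), the integer points of $B$ with $x\ne\mathbf 1$ are exactly those with $x\in\Sigma$ and $h(x,y)=0$. For $x=\mathbf 1$ the constraints reduce to $0\le y+1/N\le\theta/N$, whose integer solutions are $y=0$ and $y=1$. So $S=B\cap\mathbb Z^n$ is finite and does not depend on $\kappa$ or $\theta$. The minimum of $h$ on $S$ is $0$ and the maximum is $1+1/N$.

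The points $(0,-1)$ and $(s_ie^i,0)$, for $i=1,\dots,k$, belong to $S$. They span a simplex in the hyperplane $h=0$ with $(\mathbf 1,-1/N)$ in its relative interior. The point $(\mathbf 1,0)$ lies strictly between this point and $(\mathbf 1,1)\in S$. It is therefore interior to $\operatorname{conv}(S)$.

Finally, $B$ contains the point with $x=\mathbf 1/(\kappa+1)$ and $h=\theta\kappa/(\kappa+1)$. Take the linear part of $-h$ as objective, and let $\kappa\to\infty$ and $\theta\to2N+1$. This gives $\rho(S)\ge(2N+1)/(1+1/N)$. □

**Proposition 3.** *In the setting of Theorem 2, if $P=\operatorname{conv}(\pi(S))$ has no interior integer point, then $\rho(S)=\infty$.*

*Proof.* If $P$ is full-dimensional, choose $x\in\operatorname{int}(P)$. Otherwise $P$ lies in a hyperplane $\{u:a^\top u=a_0\}$ with $a$ and $a_0$ integral, and we choose $x$ with $a^\top x=a_0+\frac12$. In both cases, no point $\lambda x+(1-\lambda)y$ with $y\in P$ and $0<\lambda\le1$ is integral.

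Hence $\operatorname{conv}(S\cup\{(x,\xi)\})$ is a formulation of $S$ for every $\xi\in\mathbb R^{n_2}$. No finite $\rho$ satisfies (1) for all of these sets. □

Propositions 2 and 3 establish part 2 of Theorems 1 and 2, respectively.

## 4 Preliminary results for proving the upper bounds

### 4.1 An inequality for Sylvester numbers

The next lemma is known; see [17] for $q=1$ and [1] for the extension to general $q$. We include a short proof along the lines of [17].

**Lemma 1.** *Let $\beta_1\ge\dots\ge\beta_k>0$ satisfy*
$$\beta_1\cdots\beta_j\le q^j(1-\beta_1-\dots-\beta_j),\qquad j=1,\dots,k.\tag{6}$$
*Then $\beta_1+\dots+\beta_k\le1-1/t_k(q)$.*

*Proof.* Let $a_i=q/s_i(q)$. By (2), the claim is $\sum_{i\le k}\beta_i\le\sum_{i\le k}a_i$. We use induction on $k$, the case $k=0$ being trivial.

Suppose the claim fails for $k$. It holds for all shorter initial segments, so the tails $T_j=\sum_{i=j}^k(\beta_i-a_i)$ are positive for $j=1,\dots,k$. Using $\log u\ge1-1/u$ and summation by parts,
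$$\sum_{i=1}^k\log\frac{\beta_i}{a_i}\ \ge\ \sum_{i=1}^k\frac{\beta_i-a_i}{\beta_i}\ =\ \frac{T_1}{\beta_1}+\sum_{j=2}^kT_j\Big(\frac1{\beta_j}-\frac1{\beta_{j-1}}\Big)\ >\ 0.$$
Thus $\prod_i\beta_i>q^k/t_k(q)>q^k(1-\sum_i\beta_i)$, contradicting (6). □

### 4.2 Integer points with large weight on a given point

The inequalities (6) are the product-sum inequalities of [2] and [1]. They are usually derived for the barycentric coordinates of an integer point in a simplex. We observe that in this derivation one vertex may be an arbitrary real point, which may also lie outside the polytope.

**Proposition 4.** *Let $P\subseteq\mathbb R^d$ be a polytope with vertices in $\frac1q\mathbb Z^d$ and with an interior integer point. For every $w\in\mathbb R^d$ there are $y\in P$ and $\lambda\in[1/t_d(q),1]$ such that $\lambda w+(1-\lambda)y\in\mathbb Z^d$.*

*Proof.* For $d=0$ take $\lambda=1$. Let $d\ge1$. The pairs $(\lambda,y)\in[0,1]\times P$ for which $p=\lambda w+(1-\lambda)y$ is integral form a compact set. An interior integer point of $P$ has such a representation for every small $\lambda>0$. Choose a pair with $\lambda$ maximal, so that $\lambda>0$. We may assume $\lambda<1$.

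If $y$ were interior to $P$, then $p$ would have a representation with a larger $\lambda$. So $y$ lies in a facet. By Carathéodory's theorem there are $k\le d$ vertices $v^i$ of $P$ with
$$p=\lambda w+\sum_{i=1}^k\beta_iv^i,\qquad\beta_1\ge\dots\ge\beta_k>0,\qquad\lambda+\sum_{i=1}^k\beta_i=1.$$
It suffices to prove (6), since Lemma 1 then gives $\lambda\ge1/t_k(q)\ge1/t_d(q)$.

Suppose (6) fails for some $j$. The $j$ linear forms
$$L_i(m_1,\dots,m_j)=qm_i-\beta_i\,q(m_1+\dots+m_j),\qquad i=1,\dots,j,$$
have determinant $q^j(1-\beta_1-\dots-\beta_j)$. This number is positive and less than $\beta_1\cdots\beta_j$. By Minkowski's convex body theorem, some nonzero integer vector $(m_1,\dots,m_j)$ satisfies $|L_i|<\beta_i$ for all $i\le j$.

Put $m=q(m_1+\dots+m_j)$. If $m=0$, then $|qm_i|<1$ for all $i$, which is impossible. After a change of sign we may assume $m\ge1$. The point
$$(m+1)p-\sum_{i\le j}m_i\,qv^i=(m+1)\lambda w+\sum_{i\le j}(\beta_i-L_i)v^i+\sum_{i>j}(m+1)\beta_iv^i$$
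is integral. The coefficients on the right are positive and sum to $1$, and the coefficient of $w$ exceeds $\lambda$. This contradicts maximality. □

### 4.3 Successive minima and volume

Let $C\subseteq\mathbb R^n$ be a full-dimensional compact convex set. The $j$th successive minimum $\mu_j$ of $C-C$ is the least $\mu>0$ such that $\mu(C-C)$ contains $j$ linearly independent integer vectors. Thus $\mu_1\le\dots\le\mu_n$, and there are linearly independent $u^1,\dots,u^n\in\mathbb Z^n$ and points $a^1,\dots,a^n$ with
$$a^j\in C,\qquad a^j+u^j/\mu_j\in C.\tag{7}$$

**Theorem 4 (Minkowski's second theorem; see [8]).** *We have $\mu_1\cdots\mu_n\operatorname{vol}(C-C)\le2^n$.*

The Brunn–Minkowski inequality gives $\operatorname{vol}(C-C)\ge2^n\operatorname{vol}(C)$. Consequently,
$$\operatorname{vol}(C)\le\frac1{\mu_1\cdots\mu_n}.\tag{8}$$

## 5 Upper bounds

### 5.1 Mixed-integer programs

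*Proof of Theorem 3.* Let $V$ be a frame, and let $w\in B$ satisfy $c^\top w\le U$. Apply Proposition 4 to $\operatorname{conv}(\pi(V))$ and $\pi(w)$. We obtain $v\in\operatorname{conv}(V)$ and $\lambda\in[1/t_{n_1}(q),1]$ such that $x=\lambda w+(1-\lambda)v$ has $\pi(x)$ integral. Then $x\in B\cap\mathbb M$, and
$$U-z^*\ge U-c^\top x\ge\lambda(U-c^\top w)\ge\frac{U-c^\top w}{t_{n_1}(q)}.$$
Taking the supremum over $w$ proves the inequality. Sharpness was shown in Proposition 1. □

*Proof of part 1 of Theorem 2.* Condition $(**)$ implies the hypothesis because $\pi$ is an open map. Given $c$, let $U=\max_{x\in S}c^\top x$. Choose one point of $S$ above each vertex of $\operatorname{conv}(\pi(S))$. These points form a $(1,U)$-frame for every formulation, so Theorem 3 gives $\rho(S)\le t_{n_1}$. Proposition 1 provides a set with equality. □

### 5.2 Pure integer programs

The same argument gives $\rho(S)\le t_n$ when $n_2=0$. To reach the square root, we apply Proposition 4 only in dimensions at most $n-2$, where it controls all successive minima except the first. The first minimum is controlled by the volume of the integer hull, and that volume cancels in the final comparison.

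**Proposition 5.** *Let $n\ge2$, and let $P\subseteq\mathbb R^n$ be a polytope with integral vertices and an interior integer point. Let $w\in\mathbb R^n$ be such that $C=\operatorname{conv}(P\cup\{w\})$ satisfies $C\cap\mathbb Z^n\subseteq P$. If $h$ is an affine function with $0\le h\le1$ on $P$, then*
$$h(w)\le6(n+1)!\,t_{n-1}.$$

*Proof.* Let $R=h(w)$. We may assume $R>t_{n-1}$, and then $h\ge0$ on $C$. Let $\mu_j$, $u^j$ and $a^j$ be as in Section 4.3, and let $W=n!\operatorname{vol}(P)$.

**Step 1: for $j=2,\dots,n$,**
$$\mu_1+\dots+\mu_j\ge\frac1{t_{n-j}}-\frac1R.\tag{9}$$

Write $t=t_{n-j}$ and $\sigma=\mu_1+\dots+\mu_j$. We may assume $\sigma<1/t$. Set
$$\theta_i=t\mu_i\ \ (1\le i\le j),\qquad\theta_0=1-t\sigma,\qquad w'=\theta_0w+\sum_{i=1}^j\theta_ia^i.$$
The span of $u^1,\dots,u^j$ is a rational subspace. It is therefore the kernel of a linear map $\varphi:\mathbb R^n\to\mathbb R^{n-j}$ with $\varphi(\mathbb Z^n)=\mathbb Z^{n-j}$. The polytope $\varphi(P)$ has integral vertices and an interior integer point.

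Apply Proposition 4 with $q=1$ to $\varphi(P)$ and $\varphi(w')$, and take preimages. This yields $p\in\mathbb Z^n$, $y\in P$, $\lambda\in[1/t,1]$ and real numbers $\xi_i$ with
$$p=\lambda w'+(1-\lambda)y+\sum_{i=1}^j\xi_iu^i.$$
By subtracting integer multiples of the $u^i$ from $p$, we may assume $0\le\xi_i<1$. Now rewrite this as
$$p=\lambda\theta_0w+\sum_{i=1}^j\lambda\theta_i\Big(a^i+\frac{\xi_i}{\lambda\theta_i}u^i\Big)+(1-\lambda)y.$$
Since $\lambda\theta_i\ge\mu_i$, the points in parentheses lie in $C$ by (7). So $p$ is a convex combination of points of $C$. Being integral, it lies in $P$. Therefore
$$1\ge h(p)\ge\lambda\theta_0R\ge(1/t-\sigma)R,$$
which is (9).

**Step 2: $\mu_2\cdots\mu_n\ge1/(3t_{n-1})$.**

Let $\alpha_i=1/s_{n-i+1}$ for $i=2,\dots,n$. By (2),
$$\prod_{i=2}^n\alpha_i=\frac1{t_{n-1}},\qquad\sum_{i=2}^j\alpha_i=\frac1{t_{n-j}}-\frac1{t_{n-1}}.$$
Put $D_1=\mu_1$ and $D_j=\mu_1+\sum_{i=2}^j(\mu_i-\alpha_i)$. Since $R>t_{n-1}$, inequality (9) gives $D_j\ge0$ for all $j$. Summation by parts yields
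$$\sum_{i=2}^n\log\frac{\mu_i}{\alpha_i}\ \ge\ \sum_{i=2}^n\frac{D_i-D_{i-1}}{\mu_i}\ =\ \frac{D_n}{\mu_n}+\sum_{i=2}^{n-1}D_i\Big(\frac1{\mu_i}-\frac1{\mu_{i+1}}\Big)-\frac{\mu_1}{\mu_2}\ \ge\ -1.$$
The claim follows because $\exp(-1)>1/3$.

**Step 3: $1/\mu_1<2W$.**

By (7), we can write
$$u^1/\mu_1=\big(\tau'w+(1-\tau')y'\big)-\big(\tau w+(1-\tau)y\big)$$
with $y,y'\in P$ and $\tau,\tau'\in[0,1]$. Replacing $u^1$ by $-u^1$ if necessary, assume $\tau'\ge\tau$. Then
$$y+u^1/\mu_1=(\tau'-\tau)w+(1-\tau')y'+\tau y\in C.\tag{10}$$

Since $P$ is bounded, it has an interior integer point $p$ such that $p+u^1\notin\operatorname{int}(P)$. Then $p+2u^1\notin P$, since otherwise the midpoint $p+u^1$ would be interior. As $p+2u^1$ is integral,
$$p+2u^1\notin C.\tag{11}$$

We claim that $p=\gamma y+(1-\gamma)y''$ for some $y''\in P$ and $\gamma\in[1/W,1]$. If $p=y$, take $\gamma=1$. Otherwise, let $y''$ be the point where the ray from $y$ through $p$ leaves $P$, and let $F$ be a facet containing $y''$. Let $\delta$ be the affine function that vanishes on $F$, is nonnegative on $P$, and maps $\mathbb Z^n$ onto $\mathbb Z$. Then $\gamma\,\delta(y)=\delta(p)\ge1$. The simplex spanned by $y$ and $n$ affinely independent vertices of $F$ lies in $P$ and has volume at least $\delta(y)/n!$. Hence $\delta(y)\le W$, which proves the claim.

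By (10),
$$p+\frac{\gamma}{\mu_1}u^1=\gamma\Big(y+\frac{u^1}{\mu_1}\Big)+(1-\gamma)y''\in C.$$
Convexity and (11) give $\gamma/\mu_1<2$. Thus $1/\mu_1<2W$.

**Step 4: comparison of volumes.**

Let $\omega$ be the distance between the hyperplanes $h=0$ and $h=1$. Let $Q$ be a section of $P$ by a level hyperplane of $h$ that has the largest $(n-1)$-dimensional volume. Then $\operatorname{vol}(P)\le\omega\operatorname{vol}_{n-1}(Q)$. The pyramid with base $Q$ and apex $w$ lies in $C$ and has height at least $(R-1)\omega$. Together with (8) and Steps 2 and 3, this gives
$$\frac{R-1}{n}\cdot\frac W{n!}\ \le\ \operatorname{vol}(C)\ \le\ \frac1{\mu_1\cdots\mu_n}\ <\ 6W\,t_{n-1}.$$
Cancelling $W$, we get $R<1+6n\cdot n!\,t_{n-1}\le6(n+1)!\,t_{n-1}$. □

*Proof of part 1 of Theorem 1.* Let $P=\operatorname{conv}(S)$, let $B$ be a formulation, and let $c\ne0$. Put $U=\max_{x\in S}c^\top x$. Since $P$ is full-dimensional, $U>z^*$. For any $w\in B$, the set $\operatorname{conv}(P\cup\{w\})$ is contained in $B$, so its integer points lie in $P$. Apply Proposition 5 with $h(x)=(U-c^\top x)/(U-z^*)$, and take the supremum over $w\in B$. □

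## 6 Remarks

We first return to the subadditive dual of [14]. Let $B=\{x:Ax\succeq_Kb\}$, where $K\subseteq\mathbb R^m$ is a closed, pointed, full-dimensional convex cone. The dual maximizes $g(b)$ over subadditive functions $g:\mathbb R^m\to\mathbb R$ that are nondecreasing with respect to $K$ and satisfy $g(0)=0$ and
$$g(\pm A^i)=\pm c_i\ \ (i\le n_1),\qquad\limsup_{\delta\to0^+}\frac{g(\pm\delta A^i)}{\delta}=\pm c_i\ \ (i>n_1),$$
where $A^i$ is the $i$th column of $A$. We measure the distance of $g$ from the linear functions by
$$\nu(g)=\inf_{y\in\mathbb R^m}\ \sup_{u\in\mathbb R^m}|g(u)-y^\top u|.$$

**Corollary 1 (Nonlinearity of optimal dual functions).** *Assume that $A\hat x\succ_Kb$ for some $\hat x\in\mathbb M$, that $z^*$ is finite, and that there is a $(q,U)$-frame. Then some optimal dual function satisfies*
$$\nu(g)\le(t_{n_1}(q)-1)(U-z^*).$$
*For $n_2\ge1$ the constant is best possible.*

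*Proof.* Let $\Delta=z^*-z_R$, which is finite by Theorem 3. In view of that theorem and the strictly feasible systems (4), it suffices to show that the minimum of $\nu$ over optimal dual functions is $\Delta$.

Conic duality [14, Theorem 5] gives $y$ in the dual cone $K_*$ with $A^\top y=c$ and $y^\top b=z_R$. Let
$$f(u)=\inf\{c^\top x:x\in\mathbb M,\ Ax\succeq_Ku\},$$
with value $+\infty$ if there is no feasible point. Then $f$ is nondecreasing. The function $f(u)-y^\top u$ is nonnegative and subadditive, and it vanishes on $A\mathbb M$. Truncating a nonnegative subadditive function at $\Delta$ preserves subadditivity. So
$$g(u)=\min\{f(u),\ y^\top u+\Delta\}$$
is dual feasible, with $g(b)=z^*$ and $\nu(g)\le\Delta$. It is optimal by weak duality [14, Proposition 1].

Conversely, let $g$ be optimal and suppose that $g(u)-y^\top u$ is bounded for some $y$. Then $y^\top u=\lim_{k\to\infty}g(ku)/k$, so $y\in K_*$. Weak duality gives $g(Ax)\le c^\top x$ for all $x\in\mathbb M$, whence $A^\top y=c$. Thus $y^\top b\le z_R$, and $g(b)-y^\top b\ge\Delta$. □

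The coefficients in (4) have exponentially many digits. For linear formulations a large encoding is unavoidable. Indeed, finite optimal values of rational linear and mixed-integer linear programs have polynomial encoding length (see [16]), so the ratio in Definition 2 is at most singly exponential in the size of the data whenever its denominator is nonzero. Conic constraints behave differently, as the next result shows. Its proof is in the Appendix.

**Proposition 6 (Small conic examples).** *For each $k\ge1$ there is a second-order cone program with $k$ integer variables, $O(k^2)$ rows and columns, and integer data of absolute value at most $2$, that has the following properties:*

1. *It has a strictly feasible mixed-integer point and a $(1,0)$-frame.*
2. *Its objective takes values in $[z^*,0]$ on the feasible set, where $z^*=-1/t_k$.*
3. *Its continuous relaxation satisfies $z_R/z^*>t_k-1$.*

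Next, let $S\subseteq\mathbb Z^n$ be a finite set that has a formulation. Following [6], a point $w\in\mathbb Z^n\setminus S$ is an *observer* of $S$ if $\operatorname{conv}(S\cup\{w\})\cap\mathbb Z^n=S\cup\{w\}$. In that case $\operatorname{conv}(S\cup\{w\})\setminus\{w\}$ is a formulation of $S$ with $w$ in its closure. Theorem 1 and (1) therefore give the following strengthening of [6, Theorem 4.5].

**Corollary 2 (Observers).** *If $n\ge2$ and $S$ satisfies $(**)$, then every observer of $S$ lies in*
$$S+6(n+1)!\,t_{n-1}\operatorname{conv}(S-S).$$

We have not determined the exact constant for pure integer sets. The factorial in Theorem 1 arises because (8) bounds the volume of $C$ by that of a box, while Step 3 uses the volume of a simplex. We do not know whether the sets of Proposition 2 are extremal.

## 7 Appendix

Here we prove Proposition 6. Let $L^3=\{u\in\mathbb R^3:u_3\ge\sqrt{u_1^2+u_2^2}\}$. For $j\ge0$, $\alpha\in\mathbb R$ and $\beta\ge0$, let $G_j(\alpha,\beta)$ be the following system in the variables $w_l,r_l$ with $0\le l<j$, where $w_j$ stands for $\beta$:
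$$\alpha\le w_0-\sum_{l<j}r_l,\qquad(w_l-w_{l+1},\ r_l-w_{l+1},\ r_l+w_{l+1})\in L^3\quad(0\le l<j).$$

**Lemma 2.** *The system $G_j(\alpha,\beta)$ is solvable if and only if $\alpha\le t_j\beta$. It is strictly solvable if $\beta>0$ and $\alpha<t_j\beta$.*

*Proof.* The $l$th conic constraint says that $r_l,w_{l+1}\ge0$ and $(w_l-w_{l+1})^2\le4r_lw_{l+1}$. By the arithmetic-geometric mean inequality, it implies $t_l(w_l-w_{l+1})\le r_l+t_l^2w_{l+1}$. Equivalently,
$$t_lw_l-r_l\le t_{l+1}w_{l+1}.$$
Summing over $l$ gives $w_0-\sum_lr_l\le t_j\beta$. Equality is attained by $w_l=(2t_l+1)w_{l+1}$ and $r_l=t_l^2w_{l+1}$. If $\beta>0$ and $\alpha<t_j\beta$, slightly increasing each $r_l$ in this solution makes all constraints strict. □

*Proof of Proposition 6.* With $x\in\mathbb Z^k$ and all other variables continuous, minimize $-y$ subject to
$$\begin{aligned}&y\ge0,\qquad\xi\ge0,\qquad y+\textstyle\sum_{i=1}^k\beta_i\le1,\qquad G_k(y,\xi),\\&\beta_i\ge0,\qquad\xi\le x_i,\qquad G_{i-1}(x_i-\beta_i,\beta_i)\qquad(i=1,\dots,k).\end{aligned}$$
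Each system $G_j$ has its own auxiliary variables. In total there are $k(k+1)/2$ copies of $L^3$, and all data are integers of absolute value at most $2$.

By Lemma 2, these systems express $y\le t_k\xi$ and $x_i\le s_i\beta_i$. The projection of the continuous relaxation onto $(x,y)$ is therefore the polytope (4) with $q=1$ and $\kappa=t_k$. The frame and the range of the objective carry over from Proposition 1, and (5) gives
$$\frac{z_R}{z^*}\ge\frac{t_k^2}{t_k+1}>t_k-1.$$
For strict feasibility, take $x=\mathbf 1$, $y=1/(2t_k)$, $\xi=1/2$ and each $\beta_i$ slightly larger than $1/s_i$, and apply Lemma 2. □
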